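# Federated Learning under Arbitrary Congestion: The Optimal Wall Clock Time of Every Network Trace

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clients of a Federated Learning (FL) system communicate over links whose rates, delays and losses change during training. We determine how fast any method can train a smooth nonconvex model over such links. To every network trace we attach an explicit *congestion clock*, which can be computed online. Let $\kappa=L\Delta/\varepsilon^2$ be the iteration complexity of gradient descent. We give a compression policy that knows nothing about future congestion and finds an $\varepsilon$-stationary point by the time the clock reads $O(\kappa\log^2\kappa)$. We then prove that, in high dimension, no protocol can guarantee this before the clock reads $\Omega(\kappa)$. The lower bound holds for each individual trace. It allows arbitrary encodings, unlimited local computation and advance knowledge of the whole trace. Thus a single causal policy is optimal on all traces, up to a logarithmic factor in the accuracy.

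## I. Introduction

The duration of an FL job is often set by the network. Clients can shorten their uploads by lossy compression, but noisier updates make less progress. The best compromise changes as congestion moves between clients and over time.

Hegde, de Veciana and Mokhtari [1] asked how compression should follow congestion so as to minimize wall clock time. Their NAC-FL policy is asymptotically optimal within a specific model. Training uses synchronous rounds, congestion is a stationary Markov chain, and the number of rounds is *assumed* to equal an expression suggested by a convergence upper bound. Such a result tunes a given algorithm. It leaves open the underlying question: *given the congestion that actually occurs, what is the earliest time at which any method could finish, and can that time be achieved without foreseeing the congestion?*

We answer both parts, up to logarithms. Suppose that the bits delivered during some time window let the server estimate an average of client vectors with relative error $1/\ell$. By smoothness, this is accurate enough to follow the gradient across about $\ell$ descent steps. Assign the window the value $\ell$, and cut the past into windows so that the total value is as *small* as possible. This minimum, the congestion clock, turns out to measure all the progress that the network permits.

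**Contributions.** We propose Multiscale Streaming Compression (MSC-FL). It streams gradient differences on logarithmically many time scales at once and takes a step whenever the clock has advanced enough. Theorem 1 bounds its running time on every trace. Outages, bursts, queueing delays, reordering and losses are all allowed, with no statistical assumption.

Theorem 2 is a lower bound in terms of the same clock, on the same trace, against all protocols. It loses only a constant factor.

Finally, we evaluate the clock for slowly varying congestion, which gives a closed form for the optimal training time. We also show that under bursty congestion, average rates do not determine this time.

### A. Related Work

Besides [1], bandwidth-aware compression is studied in [2], [3], which optimize the parameters of particular algorithms. For identical steady links, MARINA [4] sends $O(d+d\kappa/\sqrt m)$ coordinates per client, with $m$ clients in dimension $d$.

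The closest optimality results concern stochastic gradients. Shadowheart SGD [5] is optimal within a class of centralized methods for a common loss and fixed link speeds, and its upper bound also allows speeds to change between iterations. Bidirectional compression is treated in [6], and graphs with fixed bandwidths in [7]. Tyurin [8] gives tight bounds for every trace of *computation* speeds when communication is free. We adopt his trace-by-trace notion of optimality.

The lower bounds in [5], [7]–[10] restrict the algorithm, the compressor or both, and [7] lists the removal of such restrictions as open in its setting. Unrestricted bit lower bounds are known for convex problems [11], [12] and for mean estimation [13], but they do not depend on when the bits are available. We know of no earlier characterization for arbitrary communication dynamics.

We borrow several ideas. MSC-FL combines normalized steps on gradient differences [14], dyadic decompositions of running sums [15], [16], and priority encoding [17]. The hard instance is a chain of stages, as in [18]. Spreading the signal of a stage over many clients, and lengthening the stage to compensate, parallels the oracle lower bound of [19]. We use pointer chasing [20], embedded in a continuous problem by means of codes as in [21]. The information analysis uses the Hellinger argument for the gap-$\ell_\infty$ problem [22], a moment argument as in [23], and an entropy power inequality [24].

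### B. Paper Organization

Section II gives the model. Section III defines the clock, describes MSC-FL and states the two theorems. Section IV evaluates the clock on examples, Section V discusses implementation, and Section VI concludes. All proofs are in the appendices.

**Notation.** Unmarked norms are Euclidean for vectors and operator norms for derivatives. The letter $C$ denotes a sufficiently large absolute constant whose value may change. Constants in $O(\cdot)$ are absolute.

## II. Model Setup

There are $m\ge2$ clients. Client $j$ holds a differentiable loss $f_j:\mathbb R^d\to\mathbb R$, where $d\ge2$, and $f=\frac1m\sum_jf_j$.

**Assumption 1.** Each $\nabla f_j$ is $L$-Lipschitz, $f(0)-\inf f\le\Delta$, and $\|\nabla f_j(0)\|^2\le2L\Delta$ for all $j$.

The last two conditions follow from the first if the losses are nonnegative and $f_j(0)\le\Delta$. The goal is to output $\hat w$ with $\mathbb E\|\nabla f(\hat w)\|\le\varepsilon$. We put $\kappa=L\Delta/\varepsilon^2$ and assume $\kappa\ge2$.

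A *trace* is a sequence of events in nondecreasing order of time, with finitely many in each bounded interval. Every uplink bit belongs to a client. It has an *issue* event and, unless it is lost, a later *arrival* event. The gap between them represents downlink, processing and queueing delay. The trace does not depend on the values of the bits and is otherwise arbitrary. Let $B(t)$ be the number of bits that arrive by time $t$.

In a *protocol*, each bit is an arbitrary measurable function of:

- its client's loss;
- a shared random string;
- all bits, from any client, that arrived before it was issued.

The output at a deadline $t$ is a function of the random string and the bits that have arrived by $t$. The server knows the identity and issue time of each arriving bit. As in [1], downlink volume is not charged. Local computation is unrestricted.

A general protocol may be tailored to the entire trace. A *causal* protocol uses only the part of the trace that has already occurred. For a given trace, let $T^*_\varepsilon$ be the infimum of the deadlines at which some protocol meets the goal on all losses satisfying Assumption 1.

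## III. Multiscale Streaming Compression (MSC-FL)

### A. Wall Clock Time Formulation

A *window* $I$ is a set of consecutive events. The *budget* of client $j$ in $I$ is
$$u_j(I)=\frac1d\,\#\{\text{bits of client } j \text{ that are both issued and arrive in } I\}.$$

For a budget vector $u$, sort its entries as $u_{(1)}\le\dots\le u_{(m)}$. Let $p=p(u)\in\{0,\dots,m\}$ be the largest index with $u_{(1)}+\dots+u_{(p)}\le1$, and put
$$s(u)=\Big(p^2+\sum_{i>p:\ u_{(i)}\le1}\frac1{u_{(i)}}\Big)^{1/2}.\tag{1}$$

One should read $s(u)/m$ as the error in estimating an average of unit vectors. The first term is the squared bias from ignoring the $p$ most congested clients. The second is the quantization variance of the others.

**Definition 1 (Congestion clock).** The *value* of a window is $\ell(I)=m/s(u(I))$, with $m/0=\infty$. Let
$$\Lambda(I)=\min\sum_k\ell(I_k),$$
where the minimum is over partitions of $I$ into nonempty windows, and let $\Lambda(\emptyset)=0$. The *clock reading* at an event is $\Lambda$ of the window of all events up to and including it. We write $\Lambda(t)$ for the reading at time $t$. We write $T(x)$ for the time of the first event with reading at least $x$, or $\infty$ if there is none.

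The following description of $s$ links the upper and lower bounds. A *grouping* for $u$ is a family $\mathcal G$ of disjoint nonempty sets of clients with $\sum_{j\in G}u_j\le1$ for every $G\in\mathcal G$. Its *weight* is $\sigma=(\sum_{G}|G|^2)^{1/2}$.

**Lemma 1.** *Every grouping for $u$ has $\sigma^2\le2s(u)^2$, and some grouping has $s(u)^2\le3\sigma^2$. Moreover, $\#\{j:u_j\le1\}\le s(u)^2\le m^2$.*

**Lemma 2.** *Adjacent windows satisfy $\Lambda(I\cup I')\le\Lambda(I)+\Lambda(I')$, and a single event has $\Lambda=1$. For every nonempty window $I$ and every $h\ge1$,*
$$s(u(I)/h)\le\frac{18hm}{\Lambda(I)}.\tag{2}$$

Both lemmas are proved in Appendix A. Inequality (2) will let a client divide its link among several streams at a proportional cost.

### B. MSC-FL: Informal Description

A client cannot know how many of its next bits will arrive in time. It therefore never selects a compression level. It emits independent *code bits*, any subset of which gives an estimate, and the network determines the accuracy.

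**Lemma 3.** *There is a randomized map from a vector $v$ and a radius $r\ge\|v\|$ to one code bit, with the following property. Fix a nonempty window $I$, an integer $J\ge1$, and vectors $v_1,\dots,v_m$ of norm at most $r$. Suppose each bit issued by client $j$ in $I$ is, independently with probability $1/J$, a fresh code bit for $(v_j,r)$, all random choices being shared. Then at the end of $I$ the server can compute $\hat v$ with*
$$\mathbb E\Big\|\hat v-\frac1m\sum_jv_j\Big\|\le\frac{CJr}{\Lambda(I)}.$$

The proof is in Appendix B.

It remains to decide what to send. With steps of length $\varepsilon/(2L)$, a local gradient changes by at most $2^i\varepsilon/2$ over $2^i$ steps. The client streams this change during the *next* $2^i$ steps. If steps are paced by the clock, both $r$ and $\Lambda(I)$ in Lemma 3 are proportional to $2^i$, so the error bound is the same at every scale. The current gradient is a sum of at most two such changes per scale. A congested client may be ignored at short scales and still contribute at long ones.

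### C. MSC-FL: Formal Description

Let
$$R=\lceil8\kappa\rceil,\qquad J=\lceil\log_2(2R)\rceil,\qquad H=C_0J^2,\qquad\eta=\frac{\varepsilon}{2L},$$
where $C_0\ge2$ is a large absolute constant. Set $w^0=\dots=w^R=0$ and
$$y_j^n=\min\{1,n/R\}\,\nabla f_j(w^n).$$
The first $R$ rounds thus upload the initial gradient gradually.

There are $J$ *lanes*, indexed by $i=0,\dots,J-1$. For $k\ge1$, the $k$th *block* of lane $i$ at client $j$ is
$$y_j^{k2^i}-y_j^{(k-1)2^i}.$$
It is encoded with radius $2^i\varepsilon/2$ and is *active* in rounds $k2^i,\dots,(k+1)2^i-1$.

> **Algorithm 1: MSC-FL.** For $n=1,\dots,2R-1$:
>
> 1. Round $n$ ends with the first event whose clock reading is at least $nH$.
> 2. Each bit issued in the round picks a lane uniformly at random. It is a fresh code bit for that lane's active block, or zero if there is none.
> 3. When the active rounds of a block end, the server estimates its average over the clients by Lemma 3.
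> 4. If $n\ge R$, put $n_i=2^i\max\{\lfloor(n+1)/2^i\rfloor-1,0\}$. Let $g^n$ be the sum of the estimates of all blocks $(i,k)$ with $n_{i+1}<k2^i\le n_i$. Set $w^{n+1}=w^n-\eta g^n/\|g^n\|$, with $0/0=0$.
>
> Output a uniformly random element of $w^R,\dots,w^{2R-1}$.

**Theorem 1.** *MSC-FL is causal. For every trace with $T(C\kappa\log^2\kappa)<\infty$ and all losses satisfying Assumption 1, it stops by time $T(C\kappa\log^2\kappa)$ and its output satisfies $\mathbb E\|\nabla f(\hat w)\|\le\varepsilon$. Each client evaluates $O(\kappa)$ gradients.*

The proof is in Appendix C.

### D. Optimality among All Protocols

**Theorem 2.** *Fix any trace and any deadline $t<T(\kappa/C)$. Suppose that*
$$\kappa\ge C,\qquad d\ge C\kappa^2\log(d+B(t)).\tag{3}$$
*Then for every protocol there are losses satisfying Assumption 1 on which the output at time $t$ has $\|\nabla f(\hat w)\|>2\varepsilon$ with probability at least $3/4$.*

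The proof is in Appendix D. It takes a partition that attains the clock reading and builds one stage of the loss for each window. A stage contributes to the initial gap roughly in proportion to the value of its window, and it cannot be solved within that window. Many decoy stages prevent the clients from sending useful information ahead of time.

If (3) holds for all $t<T(\kappa/C)$, the two theorems give
$$\boxed{\;T(\kappa/C)\ \le\ T^*_\varepsilon\ \le\ T(C\kappa\log^2\kappa).\;}$$

**Remark 1.** Suppose that $\kappa$ is large, (3) holds, and some protocol that knows the whole trace attains accuracy $\varepsilon$ by time $t$. Then MSC-FL, run with a tolerance of order $\varepsilon\log\kappa$, finishes by the same time. In the worst case over losses, congestion forecasts, local training and better compressors can together gain at most this logarithmic factor.

**Remark 2.** Condition (3) allows exponentially many bits in $d/\kappa^2$. Some limit on $B(t)$ is needed, since otherwise each client could describe its entire loss in a single burst.

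## IV. Examples of Congestion

### A. Slowly Varying Congestion

Divide time into periods. During a period, client $j$ issues one bit every $c_j$ seconds, so a subinterval of length $\rho$ contains $\rho/c_j\pm1$ issues. Each of these bits arrives $\tau_j>0$ seconds later. Here $c_j$ is the bit transmission delay of [1]. The vectors $c$ and $\tau$ may change arbitrarily between periods.

Let $x_{[k]}$ be the $k$th largest entry of $x$, and define
$$D=\frac1m\Big(\max_kk\,\tau_{[k]}+d\max_k\sqrt k\,c_{[k]}\Big).$$
The two maxima equal $\|\tau\|_1$ and $\|c\|_2$ up to factors $1+\ln m$ and $\sqrt{1+\ln m}$.

**Proposition 1.** *Suppose that $d\ge\sqrt m$ and that each period lasts at least $4\max_j(\tau_j+dc_j)$. At the end $t$ of any period,*
$$\frac1{36}\int_0^t\frac{dt'}{D(t')}\le\Lambda(t)\le6\int_0^t\frac{dt'}{D(t')}.$$

The proof is in Appendix E.

Suppose that training spans many periods and (3) holds. Up to logarithms, the optimal time is then $\kappa$ times the *harmonic* time average of $D$. For a stationary ergodic network state, such as a Markov chain, this average tends to $1/\mathbb E[1/D]$. This is the counterpart, over all protocols, of the product formula in [1]. Latencies enter through their mean over clients, whereas a synchronous round waits for their maximum.

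### B. Bursty Congestion

Split the clients into two halves that take turns on the network, in bursts of duration $P$. In each burst at least $m/3$ clients have zero budget, so the burst has value at most $3$. Hence $\Lambda(t)\le3\lceil t/P\rceil$, whatever the rates.

In contrast, steady links with bit transmission delay $c$ and negligible latency give $\Lambda(t)$ of order $\sqrt m\,t/(dc)$. Two networks with the same average rate for every client can therefore differ in clock speed by a factor of order $\sqrt m\,P/(dc)$.

## V. MSC-FL in Practice

The server needs no bandwidth probes. It computes the clock from the time stamps of received bits, by a shortest path recursion over the start of the last window. It broadcasts round numbers and $O(\kappa)$ models, and each client stores $O(\log\kappa)$ gradients.

Minibatch gradients with expected error at most $\varepsilon/(CJ)$ also suffice, after enlarging $C_0$. Each client projects its blocks onto the balls of the prescribed radii, which does not increase their errors. Since $g^n$ uses at most $2J$ blocks, the additional error is at most $4\varepsilon/C$.

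We have not optimized constants or tested the policy experimentally.

## VI. Conclusion

One quantity, computable online, determines how fast a high-dimensional smooth nonconvex model can be trained over any congested network. One causal policy attains this limit up to a factor $\log^2\kappa$ on the clock.

We have not closed this logarithmic gap or treated dimensions below (3). Also, as in [8], the worst-case losses may depend on the trace. If congestion is random and independent of the losses, Theorem 1 still holds on every sample path, but a protocol might use that randomness to do better on average. We do not determine that average-case optimum.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Number the clients so that $u_1\le\dots\le u_m$. For $j>p$ we have $(p+1)u_j>1$. Each summand in (1) therefore lies in $[1,p+1]$, and
$$\#\{j:u_j\le1\}\le s(u)^2\le p^2+(m-p)(p+1)\le m^2.$$

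Let $E$ be any set containing all clients with zero budget. For a group $G$, Cauchy–Schwarz gives $|G\setminus E|^2\le\sum_{j\in G\setminus E}1/u_j$. Hence every grouping satisfies
$$\sigma^2\le2|E|^2+2\sum_{j\notin E:\ u_j\le1}\frac1{u_j}.\tag{4}$$
Taking $E=\{1,\dots,p\}$ gives $\sigma^2\le2s(u)^2$.

Conversely, split the clients with $u_j\le1$, in order, into maximal consecutive groups $G_1,G_2,\dots$ of total budget at most one. Then $|G_1|=p$. For $j\in G_{i+1}$, maximality gives $(|G_i|+1)u_j>1$, so $1/u_j\le2|G_i|$. Thus
$$s(u)^2\le|G_1|^2+2\sum_i|G_i||G_{i+1}|\le3\sigma^2.\qquad\square$$

*Proof of Lemma 2.* Subadditivity follows by concatenating partitions. A single event has zero budgets and hence value one.

For (2), assume $s(u(I)/h)>0$. Take a grouping for $u(I)/h$ with $3\sigma^2\ge s(u(I)/h)^2$. For each bit counted in the budget of a member of $G$, put mass $|G|^2/(d\sigma^2)\le1/2$ on its arrival event. The total mass is at most $h$.

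Cut $I$ greedily into maximal windows of mass at most $1/2$. Two consecutive pieces have mass above $1/2$, so there are at most $4h+1\le5h$ pieces. Each piece $I'$ satisfies
$$\sum_G|G|^2\sum_{j\in G}u_j(I')\le\sigma^2/2.$$
The groups whose total budget in $I'$ is at most one therefore have squared weight at least $\sigma^2/2$. By Lemma 1, $s(u(I'))^2\ge\sigma^2/4\ge s(u(I)/h)^2/12$. Summing the values of the pieces gives $\Lambda(I)\le5\sqrt{12}\,hm/s(u(I)/h)$. $\square$

## Appendix B: Proof of Lemma 3

**The code.** Put $r_e=2^{-e}r$ and $v^0=0$. Obtain $v^{e+1}$ from $v^e$ by adding the residual $v-v^e$, with each coordinate rounded to the nearest multiple of $r_e/\sqrt d$. By induction, $\|v-v^e\|\le r_e$. The integers used in one rounding have absolute values summing to at most $3d/2$, so they can be written in signed unary with $4d$ bits. Thus $v^e$ has a description of $4de$ bits.

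A code bit picks a layer $e\ge0$ with probability $1/((e+1)(e+2))$. It then picks one of two types with equal probability.

- A *parity bit* is the inner product modulo two of the description of $v^e$ with a uniformly random string.
- A *sign bit* is $\operatorname{sign}\langle\xi,z\rangle$. Here $\xi$ is standard Gaussian in $\mathbb R^{d+1}$, and $z$ is $v-v^e$ padded with one coordinate so that $\|z\|=r_e$.

Multiplying a sign bit by $\sqrt{\pi/2}\,r_e(\xi_1,\dots,\xi_d)$ gives an unbiased estimate of $v-v^e$ with second moment $(\pi/2)dr_e^2$.

**One client.** Let $x=u_j(I)/J>0$. We construct an unbiased estimate of $v=v_j$ with variance at most
$$Cr^2\min\{x^{-1},x^{-3}\}.\tag{5}$$

For a large constant $x_0$, use layer $e=0$ if $x\le x_0$ and layer $e=\lceil2\log_2x\rceil$ otherwise. The number of received bits of either type in this layer is binomial with mean $\mu=xd/(2(e+1)(e+2))$.

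Let $S$ be the number of sign bits. Let $\mathcal E$ be the event that $S\ge1$ and the parity equations have full rank, and let $P=\Pr(\mathcal E)$. On $\mathcal E$, add the average of the sign estimates to $v^e$ and divide by $P$. Otherwise output zero.

The event $\mathcal E$ and the count $S$ are independent of the Gaussian vectors. The output is therefore unbiased, with variance at most
$$\frac{\pi dr_e^2}{2P^2}\,\mathbb E[S^{-1};\mathcal E]+r^2\frac{1-P}P.\tag{6}$$
Here $\mathbb E[S^{-1};\mathcal E]\le\min\{P,2/\mu\}$, because $\mathbb E[1/(S+1)]\le1/\mu$.

If $e=0$, no parities are needed and $P\ge1-\exp(-\mu)\ge\min\{\mu,1\}/2$. Then (6) is at most $Cdr^2/\mu=O(r^2/x)$.

If $x>x_0$, then $\mu\ge\max\{16de,d\sqrt x\}$. At least $\mu/2$ parities arrive, except with probability $\exp(-\mu/8)$. These fail to have full rank with probability at most $2^{4de-\mu/2}$. Hence $1-P\le3\exp(-\mu/8)\le x^{-3}$. Since $r_e^2\le r^2x^{-4}$, (6) is $O(r^2x^{-3})$. This proves (5).

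**Averaging.** Put $x_j=u_j(I)/J$, and let $x$ now denote this vector. Use the estimate zero for the $p(x)$ clients with the smallest budgets, and the estimates above for the rest. These are independent.

For $a\ge1$, Lemma 1 shows that at most $s(x/2^a)^2$ clients have $x_j\in(2^{a-1},2^a]$. By (5) and (2), the mean squared error of the average is at most
$$\frac{Cr^2}{m^2}\sum_{a\ge0}8^{-a}s(x/2^a)^2\le\frac{CJ^2r^2}{\Lambda(I)^2}\sum_{a\ge0}2^{-a}.\qquad\square$$

## Appendix C: Proof of Theorem 1

We have $\|y_j^n-y_j^{n-1}\|\le\varepsilon/2$. For $n\le R$ this follows from $\sqrt{2L\Delta}/R\le\varepsilon/2$, and afterwards from $L\eta=\varepsilon/2$. So every block respects its radius.

By Lemma 2, the reading at the end of round $n$ lies in $[nH,nH+1)$. Subadditivity then shows that any $2^i$ consecutive rounds form a window with
$$\Lambda(I)\ge2^iH-1\ge2^{i-1}H.$$
The rounds depend only on the trace. A block is determined by bits that arrived before its active window, and bits issued in that window use fresh randomness. Lemma 3, applied conditionally on the past, bounds the expected error of each block estimate by $CJ\varepsilon/H$.

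In Step 4, $n_0=n$, $n_J=0$, and $(n_i-n_{i+1})/2^i\in\{0,1,2\}$. A block with $k2^i\le n_i$ has finished by the end of round $n$. Thus $g^n$ uses at most $2J$ available estimates, whose targets telescope to $\frac1m\sum_jy_j^n=\nabla f(w^n)$. For large $C_0$,
$$\mathbb E\|g^n-\nabla f(w^n)\|\le2CJ^2\varepsilon/H\le\varepsilon/4.$$

Smoothness gives
$$f(w^{n+1})\le f(w^n)-\eta\|\nabla f(w^n)\|+2\eta\|g^n-\nabla f(w^n)\|+L\eta^2/2,$$
also when $g^n=0$. Summing over $R\le n<2R$,
$$\mathbb E\|\nabla f(\hat w)\|\le\frac\Delta{\eta R}+\frac\varepsilon2+\frac{L\eta}2\le\varepsilon.$$
The algorithm stops at time $T((2R-1)H)$, and $(2R-1)H=O(\kappa\log^2\kappa)$. $\square$

## Appendix D: Proof of Theorem 2

We first define a random chain of keys. We then embed it in smooth losses whose approximate stationary points reveal the last key. Finally we show that no protocol can find that key.

### A. A Chain of Keys

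Take an optimal partition of the events up to time $t$, and put an empty window of value one in front. This gives windows $I_1,\dots,I_N$ with
$$N\le\sum_k\ell(I_k)\le\kappa/C+1.$$
Bits that do not arrive by time $t$ cannot affect the output, so we ignore them. There remain $B=B(t)$ bits.

Split the clients into two fixed *teams* $\mathcal T_1,\mathcal T_2$, each of size at least $m/3$. For each $k$, intersect the grouping from Lemma 1 with each team. One of the two resulting groupings, $\mathcal G_k$, has weight $\sigma_k\ge s(u(I_k))/\sqrt{12}$. Call its team the *source team* of stage $k$, and the other the *lookup team*. Put
$$\ell_k=m/\sigma_k\in[1,4\ell(I_k)],\qquad\lambda_k=\max_i2^{-|k-i|}\ell_i.$$
Then
$$\lambda_k\ge\ell_k,\qquad\tfrac12\le\lambda_{k+1}/\lambda_k\le2,\qquad\sum_k\lambda_k\le12(\kappa/C+1).\tag{7}$$

Let $d'=\lfloor d/2\rfloor$ and $b=\lceil C_2N\log(d+B)\rceil$, where the absolute constant $C_2$ is chosen at the end of Subsection D. By (3), we may assume $3b\le d'$ and $d'+N(8b+1)\le d$.

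Fix a set $\mathcal K$ of $2^b$ *keys*, which are unit vectors in $\mathbb R^{8b}$ at mutual distance at least one. It exists by maximal packing, since a spherical cap of Euclidean radius one has measure at most $\exp(-b)$.

**Addresses.** Let $\gamma=10^{-3}$. For $G\in\mathcal G_k$, let $X_G$ be independent and uniform on the unit ball of $\mathbb R^{d'}$. Put
$$\vartheta_G=|G|/\sigma_k,\qquad V=\sum_G\vartheta_GX_G.$$
Since $\sum_G\vartheta_G^2=1$, we have $\Pr(\|V\|\le2)\ge3/4$.

Take a maximal $\gamma$-separated subset of the ball of radius two. By volume, each of its points has at most $17^{d'}$ of its points within distance $8\gamma$. Greedy coloring splits it into at most $17^{d'}$ sets that are each $8\gamma$-separated. One of these sets, $\Omega_k$, satisfies
$$\Pr(\operatorname{dist}(V,\Omega_k)\le\gamma)\ge23^{-d'}.$$
Let $\nu_k$ be the law of $(X_G)_G$ conditioned on this event. The *address* of a sample from $\nu_k$ is the point of $\Omega_k$ nearest to $V$.

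**Tables.** Let $q$ be a constant integer chosen in Lemma D.2. Draw the following independently for each stage.

1. A *source table* $\Xi_k$ has independent rows $(X_{k,G}(a))_G\sim\nu_k$, indexed by $a\in\mathcal K$. Row $a$ has weighted sum $V_k(a)$ and address $\omega_k(a)$. The members of $G$ hold column $G$.
2. A *lookup table* $\Gamma_k:\Omega_k\to\mathcal K$ is a uniformly random function. All members of the lookup team hold it.
3. A *mask* has independent entries $(\alpha_k(a),\beta_k(a))$, indexed by $a\in\mathcal K$. To draw an entry, choose a uniform edge of the path
$$(0,0),(1,0),(1,1),(2,1),\dots,(q,q),$$
and then use a fair coin to choose an endpoint. Team $\mathcal T_1$ holds $\alpha_k$ and team $\mathcal T_2$ holds $\beta_k$.

Fix $K_0\in\mathcal K$ and define the *true keys* by
$$K_k=\Gamma_k(\omega_k(K_{k-1})).$$
To *mark* stage $k$ means to overwrite its mask entry at $K_k$ with $(q,0)$. Let $\mathcal H_k$ be the distribution in which exactly stages $1,\dots,k$ are marked. The hard instance is drawn from $\mathcal H_N$.

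### B. The Losses

The variables are a register $y\in\mathbb R^{d'}$ shared by all stages and, for each stage, a key variable $x_k\in\mathbb R^{8b}$ and a flag $z_k\in\mathbb R$. Other coordinates are unused. Write $\bar x_k=x_k/\lambda_k$ and $\bar z_k=z_k/\lambda_k$, with constants $\bar x_0=K_0$ and $\bar z_0=1$.

Fix two smooth scalar functions.

- The cutoff $\chi$ equals one on $(-\infty,1]$ and zero on $[2,\infty)$, with $\chi'<0$ in between.
- The function $\varsigma\ge1$ has a compactly supported derivative with values in $[0,1]$, and $\varsigma'=1$ on $[-1,2]$.

Interpolate the tables by
$$Q_k(x)=\sum_{a\in\mathcal K}\frac{\alpha_k(a)-\beta_k(a)}q\,\chi(10\|x-a\|),$$
$$\tilde V_k(x)=\sum_{a\in\mathcal K}\chi(5\|x-a\|)V_k(a),\qquad\tilde\Gamma_k(y)=\sum_{\omega\in\Omega_k}\chi\Big(\frac{\|y-\omega\|}{2\gamma}\Big)\Gamma_k(\omega).$$
In each sum the bumps are nonzero on disjoint sets. These functions and their first two derivatives are therefore $O(1)$. They vanish when the argument has norm at least three. Under $\mathcal H_N$, the function $Q_k$ takes values in $[0,1]$ and differs from
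$$P_k(x)=\chi(10\|x-K_k\|)$$
by $O(1/q)$ in both value and gradient.

Let $[y]=\sqrt{1+\|y\|^2}$ and $g(y;v)=-(1+\langle v,y\rangle)/[y]$. This function is affine in $v$. Its value and its first two derivatives in $y$ are $O(1+\|v\|)$. Direct calculation gives
$$\nabla_yg(y;v)=\frac{[y]^2\,\mathrm{Id}-yy^\top}{[y]^3}(y-v).$$
Consequently,
$$\langle y-v,\nabla_yg\rangle\ge\frac{\|y-v\|^2}{[y]^3},\qquad\langle y,\nabla_yg\rangle\ge0\ \text{ if }\|y\|\ge\|v\|.\tag{8}$$

Only one stage may use the register at a time. Order the stages by decreasing $\lambda_k$, breaking ties by index, and write $i\prec k$ if $i$ comes first. Define the *gates* $\pi_k$ by
$$r_k=\|(\bar z_{k-1}-1,\bar z_k)\|,\qquad\psi_k=\chi(4r_k),\qquad\pi_k=\chi(8r_k)\,\chi\Big(2\sum_{i\prec k}\psi_i^2\Big).$$
If $\pi_k>0$ then $\psi_k=1$, so all later gates in this order vanish. Thus at most one gate is nonzero at any point. Where a gate vanishes, so do its derivatives.

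For constants $1\gg\theta_1\gg\theta_2\gg\theta_3>0$, let
$$A_k=\theta_1\,g\big(y/\lambda_k;\tilde V_k(\bar x_{k-1})\big)+\theta_2\,g\big(\bar x_k;\tilde\Gamma_k(y/\lambda_k)\big),$$
$$F=\sum_{k=1}^N\lambda_k\Big(\frac{\bar z_k^2}2-\varsigma(\bar z_k)Q_k(\bar x_k)+\pi_kA_k\Big)+\theta_3\Big([y]+\sum_{k=1}^N[x_k]\Big).$$
An open gate pulls the register toward an address and pulls $\bar x_k$ toward the key stored there.

Client $j$'s function $F_j$ is given by the same formula with three replacements.

- $V_k(a)$ becomes $\ell_kX_{k,G}(a)$ if $j\in G\in\mathcal G_k$, and zero if $j$ is in no group.
- $\Gamma_k$ becomes $(m/|\mathcal T|)\Gamma_k$ if $j$ belongs to the lookup team $\mathcal T$, and zero otherwise.
- $\alpha_k-\beta_k$ becomes $(m/|\mathcal T_1|)\alpha_k$ if $j\in\mathcal T_1$, and $-(m/|\mathcal T_2|)\beta_k$ if $j\in\mathcal T_2$.

Each $F_j$ depends only on tables held by client $j$. The formula is jointly affine in the replaced quantities, so $F=\frac1m\sum_jF_j$.

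**Lemma D.1.** *For an absolute constant $C_1$, each $\nabla F_j$ is $C_1$-Lipschitz, $\|\nabla F_j(0)\|\le C_1$, and $F(0)-\inf F\le C_1\sum_k\lambda_k$. The gradient of $\sum_k\lambda_k\pi_kA_k$ has norm $O(\theta_1)$.*

*Proof.* For $i\prec k$, the function $\psi_i$ depends on at most two flags, whose scales are at least $\lambda_k/2$ by (7). Each flag occurs in at most two of the $\psi_i$. Hence $\sum_{i\prec k}\psi_i^2$ has Hessian $O(\lambda_k^{-2})$ and gradient $O(\lambda_k^{-1})(\sum_{i\prec k}\psi_i^2)^{1/2}$. The last sum is below one wherever $\pi_k>0$. Therefore
$$\|\nabla\pi_k\|=O(\lambda_k^{-1}),\qquad\|\nabla^2\pi_k\|=O(\lambda_k^{-2}).$$

For $i=0,1,2$, the $i$th derivative of $A_k$ is $O(\theta_1\lambda_k^{-i})$. That of a client's version of $A_k$ is $O(\ell_k\lambda_k^{-i})$. At most one gate is open, so the last claim of the lemma follows. Likewise, the gated part of $F_j$ has Hessian $O(\ell_k/\lambda_k)=O(1)$. The other terms are separable over the blocks $y$ and $(x_k,z_k)$, and have Hessian $O(1)$.

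At the origin only gate 1 is open, and the ungated terms have zero gradient. So $\|\nabla F_j(0)\|=O(\ell_1)=O(1)$. Finally, the $k$th summand of $F$ is bounded below by $-O(\lambda_k)$, and $F(0)=O(\sum_k\lambda_k)$. $\square$

**Lemma D.2.** *The constants $\theta_1,\theta_2,\theta_3$ and $q=\lceil1/\theta_3\rceil$ can be chosen so that, under $\mathcal H_N$, every point with $\|\nabla F\|\le\theta_3/2$ has $\|\bar x_N-K_N\|<1/5$.*

*Proof.* Implicit constants here do not depend on the $\theta_i$. At such a point, the partial derivatives in $x_k$ and $z_k$ give, for every $k$,
$$\|\nabla Q_k(\bar x_k)\|=O(\theta_1),\qquad|\bar z_k-\varsigma'(\bar z_k)Q_k(\bar x_k)|=O(\theta_1).$$
For small $\theta_1$, the second bound forces $\bar z_k\in[-1,2]$, where $\varsigma'=1$. Hence $\|\nabla P_k(\bar x_k)\|$ and $|\bar z_k-P_k(\bar x_k)|$ are $O(\theta_1)$.

The derivative $\chi'$ is bounded away from zero where $1/24\le\chi\le23/24$. For small $\theta_1$, every stage is therefore of one of two kinds:

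- *solved*: $|\bar z_k-1|\le1/12$ and $\|\bar x_k-K_k\|<1/5$;
- *unsolved*: $|\bar z_k|\le1/12$ and $\|\bar x_k-K_k\|>1/10$.

Stage 0 is solved. Suppose stage $N$ is not. Then some unsolved stage has a solved predecessor. Such stages have $r_k\le\sqrt2/12<1/8$, and all others have $r_k\ge11/12$. Let $k$ be the first such stage under $\prec$. Then $\pi_k=1$, all other gates vanish, and $\tilde V_k(\bar x_{k-1})=V:=V_k(K_{k-1})$.

Put $\bar y=y/\lambda_k$. We have
$$\nabla_yF=\theta_1\nabla g(\bar y;V)+\theta_2E+\theta_3\,y/[y],$$
where $\|E\|=O(1)$, and $E=0$ if $\|\bar y\|\ge3$. If $\|\bar y\|\ge3$, then (8) shows that the radial component exceeds $\theta_3/2$, which is impossible. So $\|\bar y\|<3$, and (8) gives $\|\bar y-V\|=O(\theta_2/\theta_1)\le\gamma$ for small $\theta_2$. Thus $\bar y$ is within $2\gamma$ of $\omega_k(K_{k-1})$, and $\tilde\Gamma_k(\bar y)=K_k$.

It follows that
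$$\nabla_{x_k}F=\theta_2\nabla g(\bar x_k;K_k)-\varsigma(\bar z_k)\nabla Q_k(\bar x_k)+\theta_3\,x_k/[x_k].$$
The same radial argument gives $\|\bar x_k\|<3$. Replace $Q_k$ by $P_k$, at a cost of $O(\theta_3)$, and take the inner product with $\bar x_k-K_k$. The $P_k$ term contributes a nonnegative amount, because $P_k$ decreases away from $K_k$. By (8), $\|\bar x_k-K_k\|=O(\theta_3/\theta_2)\le1/10$ for small $\theta_3$. This contradicts the fact that stage $k$ is unsolved. $\square$

### C. One Window Does Not Reveal an Address

We use the following result of Bobkov and Chistyakov [24]. Let $\mathsf M(Y)$ denote the essential supremum of the density of $Y$. If $Y_1,\dots,Y_r$ are independent random vectors in $\mathbb R^n$ with bounded densities, then
$$\mathsf M\Big(\sum_iY_i\Big)^{-2/n}\ge\frac1{\mathrm e}\sum_i\mathsf M(Y_i)^{-2/n}.\tag{9}$$

**Lemma D.3.** *Draw $h$ independent samples from $\nu_k$, and give each group its own $h$ vectors. Suppose the groups write on a common board in a fixed order, each writing at most $hd$ bits. Then any function of the board names all $h$ addresses with probability at most $2^{-hd'}$.*

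*Proof.* Put $n=hd'$, so that $hd\le3n$. First draw the vectors from the unconditioned product law. A transcript corresponds to a product of sets, one for each group. Let $p_G$ be the probability of the set of group $G$.

Given the transcript, the groups' inputs in $\mathbb R^n$ are independent, with densities at most $\upsilon^{-h}/p_G$. Here $\upsilon$ is the volume of the unit ball of $\mathbb R^{d'}$. By (9) and two uses of the weighted AM–GM inequality, the joint density of the $h$ weighted sums is at most
$$\upsilon^{-h}\mathrm e^{n/2}\Big(\sum_G\vartheta_G^2p_G^{2/n}\Big)^{-n/2}\le\upsilon^{-h}\mathrm e^{n/2}\prod_Gp_G^{-\vartheta_G^2}\le\upsilon^{-h}\mathrm e^{n/2}\sum_G\frac{\vartheta_G^2}{p_G}.$$

Also,
$$\mathbb E[1/p_G]\le\sum_{\text{transcripts}}\ \prod_{G'\ne G}p_{G'}\le2^{3n},$$
because replacing the bits of $G$ by fair coins gives a probability distribution on transcripts.

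So all $h$ sums lie within $\gamma$ of the named addresses with probability at most $(8\sqrt{\mathrm e}\,\gamma)^n$. Passing to $\nu_k^{\otimes h}$ multiplies this by at most $23^n$, and $184\sqrt{\mathrm e}\,\gamma<1/2$. $\square$

### D. The Keys Stay Hidden

Fix the shared random string. The protocol becomes a deterministic protocol on the tables, extended arbitrarily to inputs on which it is undefined.

Let $\Pi_k$ consist of the bits that have *arrived* by the end of $I_k$. A team's *view* at that moment consists of $\Pi_k$ and all tables held by its members. The view determines every bit the team has issued so far, including those still in transit. Let $\delta_k$ be the best probability, under $\mathcal H_k$, with which either team can guess $K_k$ from this view. Set $\delta_0=0$ and $M=8(B+d)$.

**Proposition D.1.** *For $1\le k\le N$, $\ \delta_k\le Cq^2M^3(\delta_{k-1}+2^{-b})$.*

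We use two elementary facts.

**(F1)** Suppose $K$ can be guessed from some information with probability at most $\delta$, and the numbers $\zeta(a)\in[0,1]$ are functions of that information. Then
$$\mathbb E\,\zeta(K)\le M\delta+\Pr\Big(\sum_a\zeta(a)>M\Big).$$
To see this, guess $a$ with probability $\zeta(a)/M$ whenever the sum is at most $M$.

**(F2)** Consider a random string of fixed length at most $B+2b$. Given any side information, the conditional probability of its observed value is at least $2^{-(B+3b)}$, except on an event of probability $2^{-b}$. This follows by summing over the possible values.

*Proof of Proposition D.1.* Until the last step we work under $\mathcal H_{k-1}$. Let $Z$ consist of all random data other than $\Xi_k$ and $\Gamma_k$, including the edges used to draw the masks. Then $Z$, $\Xi_k$ and $\Gamma_k$ are independent, and $Z$ determines $K_{k-1}$.

An *extended transcript* $\Pi^+$ is $\Pi_k$ followed by at most two announcements of $b$ bits each. An announcement may be any function of the preceding transcript, of $Z$, and of *one* of $\Xi_k,\Gamma_k$.

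**Claim 1.** *The address $\omega_k(K_{k-1})$ can be guessed from $(Z,\Gamma_k,\Pi^+)$ with probability at most $\delta'=M\delta_{k-1}+2^{-b}$.*

Condition on $Z$, on $\Gamma_k$, and on all bits *issued* before $I_k$. Then $\Xi_k$ has its prior law restricted to a set $\mathcal R$, namely the set of tables consistent with the bits that the source team has issued. This set is determined by the source team's view at the end of $I_{k-1}$. Its prior probability is the probability of the observed issued bits given $(Z,\Gamma_k)$.

Call the following a *procedure*. The groups write on a board in a fixed order, at most $d$ bits each, using their columns of $\Xi_k$. Then $2b$ further bits are written, which may depend arbitrarily on $\Xi_k$. Finally an address is guessed from the board.

Under our conditioning, the rest of $\Pi^+$ together with the guess is a procedure. Indeed, each remaining bit of $\Pi_k$ is both issued and arrives in $I_k$, so each group has at most $d$ of them. The remaining bits of clients outside the groups are determined by earlier bits.

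Choose one procedure for each row $a$, and let $E_a$ be the event that it names $\omega_k(a)$. For any $h$ rows, fix the other rows, run the $h$ procedures in sequence, and guess their $2bh$ further bits at random. Lemma D.3 shows that, under the prior, all $h$ events occur with probability at most $2^{2bh-hd'}\le2^{-bh}$. The number $S$ of events $E_a$ that occur therefore satisfies
$$\mathbb E\,2^S=\sum_{\mathcal A\subseteq\mathcal K}\Pr\Big(\bigcap_{a\in\mathcal A}E_a\Big)\le(1+2^{-b})^{2^b}\le\mathrm e.$$
By Jensen's inequality, $\mathbb E[S\mid\mathcal R]\le\log_2(\mathrm e/\Pr(\mathcal R))$.

Let $\zeta(a)$ be the supremum of $\Pr(E_a\mid\mathcal R)$ over procedures. It depends only on $\mathcal R$, and is measurable because a countable dense family of procedures suffices. The procedures for different rows were arbitrary, so
$$\sum_a\zeta(a)\le\log_2(\mathrm e/\Pr(\mathcal R)).$$
By (F2), this is at most $M$ except with probability $2^{-b}$. The probability in the claim is at most $\mathbb E\,\zeta(K_{k-1})$, and (F1) proves the claim for $k\ge2$. For $k=1$, nothing has been issued, and the bound $\Pr(E_{K_0})\le2^{-b}$ applies directly.

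**Claim 2.** *The last announcement of any extended transcript equals $K_k$ with probability at most $\delta''=M\delta'+3\cdot2^{-b}$.*

Given $(Z,\Xi_k,\Pi^+)$, the table $\Gamma_k$ is uniform on the set $\mathcal R'$ of tables consistent with the messages computed from it. No message depends directly on both $\Xi_k$ and $\Gamma_k$. Hence $\mathcal R'$ is determined by $(Z,\Pi^+)$, and $\Pr(\mathcal R')$ is the probability of the observed $\Pi^+$ given $(Z,\Xi_k)$.

Let $p_\omega$ be the conditional probability that $\Gamma_k(\omega)$ equals the last announcement. Let $D_\omega$ be the relative entropy of the conditional law of $\Gamma_k(\omega)$ from the uniform law. The variational formula for relative entropy and the subadditivity of entropy give
$$p_\omega\le D_\omega+(\mathrm e-1)2^{-b},\qquad\sum_\omega D_\omega\le\ln\frac1{\Pr(\mathcal R')}.$$

The probability in the claim is $\mathbb E\,p_{\omega_k(K_{k-1})}$. Apply (F1), (F2) and Claim 1 to $\zeta(\omega)=\max\{p_\omega-2\cdot2^{-b},0\}$. This gives the stated bound.

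**Claim 3.** $\delta_k\le2\delta''+196q^2(M\delta''+2^{-b})$.

Fix a team and a rule for guessing $K_k$ from its view. Let $\Pi^+$ be $\Pi_k$ followed by this guess. Let $Y$ be all data except the mask of stage $k$ and its edges and coins. It determines $K_k$ and has the same law under $\mathcal H_{k-1}$ and $\mathcal H_k$.

Under $\mathcal H_{k-1}$, condition on $Y$ and on the edges. The mask is then determined by $2^b$ independent fair signs. Each sign affects the table of exactly one team, which we say *owns* it. Given also $\Pi^+$, the signs are uniform on a product $\mathcal R_1\times\mathcal R_2$. The set $\mathcal R_i$ is determined by $\Pi^+$, the edges and the tables of $\mathcal T_i$.

Let $\zeta_i(a)$ be the squared conditional mean of the sign at $a$ if $\mathcal T_i$ owns it, and zero otherwise. Pinsker's inequality and subadditivity of entropy give
$$\sum_a\zeta_i(a)\le2\ln(1/\Pr(\mathcal R_i)).$$
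By (F2), this is at most $M$ except with probability $2^{-b}$. Any guess of $K_k$ based on $\mathcal R_i$ and the edges is an admissible second announcement. Claim 2 and (F1) therefore give, for $\zeta=\zeta_1+\zeta_2$,
$$\mathbb E\,\zeta(K_k)\le2(M\delta''+2^{-b}).\tag{10}$$

Now condition only on $Y$ and the edges at keys other than $K_k$. Let $\bar\zeta$ be the conditional mean of $\zeta(K_k)$. For $v\in\{0,\dots,q\}^2$, let $\mathsf P_v$ be the law of $\Pi^+$ when the entry at $K_k$ is set to $v$. Put
$$\mathsf h(v,v')=\big\|\sqrt{\mathsf P_v}-\sqrt{\mathsf P_{v'}}\big\|_2.$$
Given that the edge at $K_k$ is $vv'$, the mean of $\zeta(K_k)$ is
$$\sum_{\text{transcripts}}\frac{(\mathsf P_v-\mathsf P_{v'})^2}{2(\mathsf P_v+\mathsf P_{v'})}\ge\frac{\mathsf h(v,v')^2}2.$$
The path has $2q$ edges. By the triangle inequality and Cauchy–Schwarz, any two of its vertices are at $\mathsf h$-distance at most $2q\sqrt{2\bar\zeta}$.

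The teams' remaining signs are independent, and each message in $\Pi^+$ is computed by one team. So $\mathsf P_{(\alpha,\beta)}=\mathsf a_\alpha\mathsf b_\beta$ for nonnegative functions $\mathsf a_\alpha,\mathsf b_\beta$ of the transcript. Summing the inequality
$$\sqrt{\mathsf a_0\mathsf a_q}\,(\mathsf b_0+\mathsf b_q)\ge2\sqrt{\mathsf a_0\mathsf b_0\mathsf a_q\mathsf b_q}$$
over transcripts yields, as in [22],
$$\mathsf h((0,0),(q,0))^2+\mathsf h((0,q),(q,q))^2\le2\,\mathsf h((0,0),(q,q))^2.$$
Thus every vertex $v$ of the path has $\mathsf h((q,0),v)\le(1+\sqrt2)\,2q\sqrt{2\bar\zeta}\le7q\sqrt{\bar\zeta}$.

Let $\mathcal E$ be the set of transcripts ending with $K_k$. The triangle inequality in $\ell_2(\mathcal E)$ gives
$$\mathsf P_{(q,0)}(\mathcal E)\le2\mathsf P_v(\mathcal E)+98q^2\bar\zeta.$$
Average over the unmarked entry $v$ and over the conditioning. The left side becomes the success probability of the guess under $\mathcal H_k$. The first term on the right is at most $2\delta''$ by Claim 2, and (10) bounds the second. This proves Claim 3, and the proposition follows by substitution. $\square$

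Iterating Proposition D.1 gives $\delta_N\le(1+Cq^2M^3)^N2^{-b}$. For a large enough $C_2$ in the definition of $b$, we obtain $\delta_N\le1/4$.

### E. Rescaling

Let $\varrho=4\varepsilon/\theta_3$ and
$$f_j(w)=\frac{C_1\varrho^2}L\,F_j\Big(\frac{Lw}{C_1\varrho}\Big).$$
By Lemma D.1 and (7), each $\nabla f_j$ is $L$-Lipschitz, $\|\nabla f_j(0)\|=O(\varepsilon)$, and
$$f(0)-\inf f=O\big((\kappa/C+1)\varepsilon^2/L\big).$$
Assumption 1 therefore holds when the constant $C$ in Theorem 2 is large.

If $\|\nabla f(\hat w)\|\le2\varepsilon$, Lemma D.2 shows that $\hat w$ identifies $K_N$. The output is a function of $\Pi_N$, so this has probability at most $\delta_N\le1/4$ under $\mathcal H_N$. The bound holds for every value of the shared random string. Averaging over that string, some fixed instance has success probability at most $1/4$. $\square$

## Appendix E: Proof of Proposition 1

For a period, write $A_\tau=\max_kk\tau_{[k]}$ and $A_c=\max_k\sqrt k\,c_{[k]}$, and let $P$ be its length.

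**Upper bound.** Choose $k$ attaining $A_c$. Cut the period into at most $3P/(dc_{[k]})$ intervals of length at most $dc_{[k]}/2$. In each, $k$ clients issue at most $d/2+1\le d$ bits apiece, so the value is at most $m/\sqrt k$ by Lemma 1.

Alternatively, choose $k$ attaining $A_\tau$. Cut the period into at most $3P/\tau_{[k]}$ intervals of length at most $\tau_{[k]}/2$. In each, $k$ clients have zero budget, so the value is at most $m/k$.

The better choice has total value at most $3Pm/\max\{A_\tau,dA_c\}\le6P/D$. Summing over periods proves the upper bound.

**Lower bound.** Consider a window that contains all events of an open time interval of length $\rho$ inside one period. Put $X=2dA_c/\rho$ and $Y=2A_\tau/\rho$.

At most $Y$ clients have $\tau_j\ge\rho/2$. Any other client delivers within the window all the bits it issues in the first half of the interval. If such a client has the $i$th largest $c_j$, its budget is at least $\sqrt i/X-1/d$. This is at least $\sqrt i/(2X)$ unless $i\le4X^2/d^2$. Since $d\ge\sqrt m$, the latter condition holds for at most $\min\{m,4X^2/d^2\}\le2X$ clients.

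Apply (4) with $E$ consisting of both kinds of exceptional clients. Every grouping satisfies
$$\sigma^2\le2(Y+2X)^2+2\sum_{i\le4X^2}\frac{2X}{\sqrt i}\le24(X+Y)^2.$$
By Lemma 1, $s\le9(X+Y)=18mD/\rho$. The window therefore has value at least $\rho/(18D)$.

Now take an optimal partition, and cut $(0,t]$ at the time of the last event of each window but the final one. Each window contains all events in the interior of its interval. No such interior contains a whole period, since every budget would then exceed one and the value would be infinite. Each interior thus meets at most two periods. Applying the preceding bound to the part on which $\int dt'/D$ is larger shows that the window's value is at least $\frac1{36}\int dt'/D$ over its interval. Summing over the windows completes the proof. $\square$
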